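# A Cell-Probe Threshold for Deterministic Feature Propagation on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Graph Neural Networks (GNNs) often propagate node features with Personalized PageRank. On a changing undirected graph, InstantGNN keeps a bounded feature column within degree-normalized error $\varepsilon$ at a cost of $O(1/\varepsilon)$ per update. Known lower bounds for such dynamic problems concern particular algorithms, or algorithms that store every output explicitly. They leave open whether the work can be postponed until a node is queried.

We prove unconditional lower bounds in the cell-probe model, for constant teleport probability and words of $\Theta(\log n)$ bits. With at least $\log n$ bounded feature columns and worst-case updates, every deterministic data structure has amortized update time $\Omega(1/\varepsilon)$ or query time at least $n^{\varepsilon}/2$. This is informative for $\varepsilon\gg1/\log n$. For $\Theta(\log n)$ columns, the threshold $1/\varepsilon$ is tight. For attribute updates on a fixed graph and small fixed $\varepsilon$, the exponent is tight up to a factor $O(\log^2(1/\varepsilon))$. We also quantify how a failure probability weakens the bound. Finally, for a single column and uniformly random edge arrivals, constant query time forces update time $\Omega(1/\varepsilon)$, even with randomization, whenever $n^{-c}\le\varepsilon\le c$ for a small constant $c$.

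## 1 Introduction

Many scalable GNNs first smooth the feature matrix $\mathbf X$ over the graph and then train a classifier on the result. A standard choice is

$$\mathbf Z=\sum_{j\ge0}\alpha(1-\alpha)^j\big(\mathbf D^{-\beta}\mathbf A\mathbf D^{\beta-1}\big)^j\,\mathbf X .$$

InstantGNN, by Zheng, Wang, Wei, Liu and Wang [1], maintains each entry of row $\mathbf Z(v)$ within $\varepsilon\, d(v)^{1-\beta}$ by deterministic local pushes. For one column $\boldsymbol x$ with propagation vector $\boldsymbol\pi$, its Theorem 3 charges $O(1+\|\boldsymbol\pi\|_1/(n\varepsilon))$ to a random edge arrival. Its Theorem 4 charges $O(\|\mathbf D^\beta\Delta\boldsymbol x\|_1/\varepsilon)$ to an attribute change. For bounded features, Banihashem et al. [2] obtain $O(1/\varepsilon)$ per edge update in any order.

**Motivation.** Much of this work refreshes rows that may never be read. On a star, for example, one update can make push rewrite about $1/\varepsilon$ leaves. It would suffice to maintain the center and evaluate a leaf on demand. Counting changed outputs therefore does not show that the problem is hard. We ask whether a data structure that computes at query time can beat $1/\varepsilon$ per update while keeping InstantGNN's guarantee.

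**Contributions.** We work in the cell-probe model, which charges only for memory accesses.

- **A threshold.** With at least $\log n$ columns, a deterministic structure with update time below $c_0/\varepsilon$ has query time at least $n^\varepsilon/2$ (Corollary 1). Edge events alone suffice for this, as do attribute events alone. Theorem 1 extends the bound to every failure probability $\delta\le1/3$.
- **Random arrivals.** With one column and uniformly random insertions, query time $t_q$ forces update time $\Omega(1/(\varepsilon t_q))$, provided that $\varepsilon t_q$ is small and $n\ge(\varepsilon^{-1}\log n)^{O(t_q^3)}$ (Theorem 2). In this range, no structure with constant query time improves the per-update term of Theorem 3 in [1].
- **Tightness.** For $O(\log n)$ columns, we give cell-probe structures that match the threshold and, on a fixed graph, nearly match the exponent (Theorems 3 and 4). For small fixed $\varepsilon$, update time $O(\varepsilon^{-2/3})$ allows randomized queries in time independent of $n$, while deterministic queries need $n^{\Omega(1)}$ probes.

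## 2 Preliminaries

Graphs are undirected, have $n$ nodes, and carry a self-loop at every node, as in [1]. We fix $\alpha\in(0,1)$ and $\beta\in[0,1]$. Hidden constants may depend on $\alpha$ and on the ratio $w/\log n$. Logarithms are binary, and $n$ is sufficiently large.

| Notation | Description |
|---|---|
| $\mathbf A,\ \mathbf D,\ d(v)$ | adjacency matrix, degree matrix, degree of $v$ |
| $\mathbf X\in[-1,1]^{n\times f}$ | feature matrix with $f$ columns |
| $\mathbf Y=\mathbf D^{\beta-1}\mathbf Z$ | degree-normalized representation |
| $\varepsilon\le 1/2,\ \ \delta\le1/3$ | error and failure probability |
| $t_u,t_q\ge1$ | update time and query time |
| $w=\Theta(\log n)$ | word size |

### 2.1 Propagation and Random Walks

Consider a random walk from $v$ that stops with probability $\alpha$ before each step. Its expected length is less than $1/\alpha$. Let $\pi_v(u)$ be the probability that it stops at $u$, and put $\mathbf M=\mathbf D-(1-\alpha)\mathbf A$. Then $\mathbf M\mathbf Y=\alpha\mathbf D^\beta\mathbf X$, and for every vector $g$,

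$$(\alpha\mathbf M^{-1}g)(v)=\sum_u\pi_v(u)\frac{g(u)}{d(u)},\qquad\text{so}\qquad \mathbf Y(v)=\sum_u\pi_v(u)\,d(u)^{\beta-1}\mathbf X(u).\tag{1}$$

In particular, all entries of $\mathbf Y$ lie in $[-1,1]$. Reversibility gives

$$\sum_v d(v)\,\pi_v(u)=d(u).\tag{2}$$

### 2.2 The Cell-Probe Model

The memory has $2^w$ cells of $w$ bits. A *probe* reads one cell and may overwrite it. Only the memory persists between operations. Computation, preprocessing, shared random bits and knowledge of the initial instance are free, so lower bounds apply to the word RAM. For upper bounds, $w$ is large enough to address polynomial-size tables.

**Problem Definition.** An *edge event* inserts or deletes an edge and counts as one update. An *attribute event* replaces a row $\mathbf X(v)$ and counts as $d(v)^\beta$ updates, in line with Theorem 4 of [1].

A *query* at $v$ estimates $\mathbf Y(v)$. On every fixed operation sequence, each coordinate of each answer must have error at most $\varepsilon$ with probability at least $1-\delta$. For $\delta=0$, this is the guarantee of [1] after rescaling.

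Times are amortized. A sequence with $k$ updates and $k'$ queries must cost at most $T_0+kt_u+k't_q$ expected probes, where $T_0$ may depend arbitrarily on the initial instance.

## 3 Related Work

### 3.1 Dynamic Propagation

Local push is due to Andersen, Chung and Lang [3]. Zhang, Lofgren and Goel [4] analyzed its dynamic version, on which [1] builds. Banihashem et al. [2] extend it to non-linear propagation and show that their own algorithm needs $\Omega(1/\varepsilon)$ time per update on a star.

Lofgren [5] gives hard arrival orders for the Monte Carlo method. Jayaram et al. [6] prove lower bounds for explicitly maintained PageRank on directed graphs, and ask whether dropping explicitness helps. Lower bounds for static estimation, such as [7], count accesses to the graph. The combination of push and sampling in our Theorem 3 comes from bidirectional estimators [8, 9].

### 3.2 Cell-Probe Lower Bounds

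Theorem 1 charges probes to a tree over time, following Pătraşcu and Demaine [10]. Lemma 2 adapts a two-party certificate of Pătraşcu and Thorup [11], who proved threshold phenomena for connectivity. We use many parties, and we randomize the certificate so that their inputs remain exactly independent given it. Deriving an error bound from such independence is an idea from distributed monitoring [12, 13].

Theorem 2 uses the chronogram of Fredman and Saks [14]. Its comparison of recently affected queries with random ones follows Verbin and Zhang [15].

**Limitation.** The dynamic bounds in [2, 5, 6] do not constrain general data structures. Those in [10, 11] concern exact sums and connectivity, whereas here a single update may move a queried value by far less than $\varepsilon$. We know of no published lower bound for general data structures under the guarantee of [1].

## 4 Limits of Instant Propagation

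Section 4.1 establishes the threshold, Section 4.2 treats random arrivals, and Section 4.3 examines tightness. The proofs are in the appendix.

### 4.1 The Threshold

Fix integers $B,L\ge2$. The graph has a node for each *point* of $[B]^L$ and for each axis-parallel *line*. Every line is adjacent to its $B$ points. All these nodes have zero features.

Let $r=\lfloor\frac12\log n\rfloor$. We use $r$ columns and leave the rest zero. Point $p$ receives a *label* $b(p)\in\{\pm1\}^r$ in one of two ways.

- **Attribute version.** The point has a pendant *source* $s_p$, whose row changes from $0$ to $b(p)$.
- **Edge version.** The point owns $2^r$ isolated nodes, one with each possible row. We join $p$ to the one with row $b(p)$ and call it $s_p$.

If $(B+1)^L\le n^{1/3}$, this uses at most $n$ nodes, and we pad with isolated ones. One *round* calls the following procedure on the empty prefix, with independent uniform labels, and then undoes all its events.

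> **Algorithm 1:** Run($a$), for a prefix $a\in[B]^j$.
> 1. If $j=L$, label the point $a$ and return.
> 2. For $i=1,\dots,B$, call Run($ai$).
> 3. Query every line of direction $j+1$ whose points have prefix $a$.

A query essentially returns the average label on a line, scaled by $\Theta(1/L)$.

**Lemma 1.** *When a line $\ell$ is queried, $\mathbf Y(\ell)=\sum_p\omega_p\,b(p)$, summed over the labeled points. The weights do not depend on the labels, and*

$$\omega_p\ge\omega:=\frac{\alpha(1-\alpha)^2}{8BL}\quad(p\in\ell),\qquad\qquad\sum_{p\notin\ell}\omega_p^2\le\frac1{\alpha^4BL^3}.$$

The $B$ labels of a line arrive in $B$ different recursive calls. If $t_u\ll L$ and $t_q\ll B$, then at some level of the recursion these calls share few cells. The next lemma turns this into a statement about information.

Cut an execution into consecutive *segments*. A *handoff* is a probe to a cell whose previous probe lies in an earlier one of these segments.

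**Lemma 2.** *Fix the random bits and the starting memory, and let $B+1\le2^w$. Execute $B+1$ segments. The operations of segment $i\le B$ are determined by $U_i$, where $U_1,\dots,U_B$ are independent finite random variables. The operations of the last segment are fixed. Let $T$ and $m$ count the probes and the handoffs. Then there is a random variable $\Pi$ such that:*

1. *$U_1,\dots,U_B$ are independent given $\Pi$;*
2. *$\Pi$ determines all answers of the last segment;*
3. *$I(U_1,\dots,U_B;\Pi)\le1+5w\,\mathbb E[m]+\mathbb E[T]\log(B+1)$.*

Given $\Pi$, most labels on a line can therefore be varied independently without changing the answer. To state the resulting bound, define

$$t^*=\frac1\varepsilon\min\left\{1,\sqrt{\frac{\log(1/\delta)}{t_q}}\right\},\qquad\text{with } t^*=\frac1\varepsilon\text{ when }\delta=0 .$$

**Theorem 1 (Cost of Updates).** *Let $f\ge\log n$. Every data structure for edge events, and every data structure for attribute events on a fixed graph, satisfies on some instance*

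$$t_u\ \ge\ c_0\min\left\{t^*,\ \frac{\log n}{\log(2t_q)}\right\},$$

*where $c_0>0$ is a constant. If $T_0=0$, edge insertions alone suffice.*

Setting $\delta=0$ and rearranging gives the threshold.

**Corollary 1 (Deterministic Threshold).** *In the setting of Theorem 1, a deterministic data structure with $t_u<c_0/\varepsilon$ has*

$$t_q\ \ge\ \tfrac12\,n^{c_0/t_u}\ \ge\ \tfrac12\,n^{\varepsilon}.$$

### 4.2 Extension to Random Edge Arrivals

Algorithm 1 uses a chosen order and many columns, and Theorem 1 never gives more than $O(\log n)$. For small query time, a different construction removes all three restrictions. A *random arrival* inserts an edge between an independent uniform pair of nodes, and is ignored if the edge is already present.

**Theorem 2 (Cost of Random Arrivals).** *There are constants $c_1,C>0$ with the following property. Let $t_q$ be an integer with $\varepsilon t_q\le c_1$ and $n\ge(w/\varepsilon)^{Ct_q^3}$. Then there is an $n$-node graph with one $0/1$ feature column on which every data structure with $\delta\le1/3$ and worst-case query time $t_q$ makes*

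$$\Omega\!\left(\frac{k}{\varepsilon\,t_q}\right)$$

*expected probes during $k=\lfloor n^{1/4}\rfloor$ random arrivals.*

The instance has $\|\boldsymbol\pi\|_1=\Theta(n)$. For constant $t_q$, the bound thus matches the term $\|\boldsymbol\pi\|_1/(n\varepsilon)$ of [1], down to polynomially small $\varepsilon$. The proof allows any earlier history that restores the initial graph. It therefore applies to every round of a long stream that repeatedly inserts and removes $k$ random edges.

### 4.3 Tightness Analysis

Here $f=O(\log n)$, $\varepsilon\ge1/n$ and $\Lambda=\lceil\log(8/\varepsilon)\rceil$. Both upper bounds count probes, not RAM instructions.

**Theorem 3 (Packed Push).** *Let $\alpha$ be rational, and let $t_q$ be at least a sufficiently large constant times $\Lambda$. Edge and attribute events can be supported with query time $t_q$ and update time $O(\Lambda+t^*)$. The structure is deterministic when $t^*=1/\varepsilon$.*

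InstantGNN pays its update cost once per column. Theorem 3 pays it once for $O(\log n)$ columns together. For $f=\Theta(\log n)$ with $f\ge\log n$, Theorems 1 and 3 show that the optimal update time is $\Theta(t^*)$ whenever Theorem 3 applies and $\Lambda\le t^*\le\log n/\log(2t_q)$. With $\delta=1/3$, Theorem 3 gives $t_u,t_q=O(\varepsilon^{-2/3})$, so Corollary 1 fails for bounded-error structures.

**Theorem 4 (Below the Threshold).** *For every fixed graph and integer $1\le L\le\log n$, attribute events can be supported deterministically with*

$$t_u=O(L\Lambda),\qquad t_q=\big(Ln^{1/L}/\varepsilon\big)^{O(\Lambda)}.$$

Take $L$ to be a small multiple of $1/(\varepsilon\Lambda)$. For small fixed $\varepsilon$ and update time $c_0/(2\varepsilon)$, the best deterministic query time for attribute events then lies between $n^\varepsilon/2$ and $n^{O(\varepsilon\log^2(1/\varepsilon))}$.

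## 5 Conclusion

With $\Theta(\log n)$ columns and $\varepsilon\gg1/\log n$, InstantGNN's deterministic update cost can be improved by packing columns into words. Any further asymptotic improvement raises the query time to $\Omega(n^\varepsilon)$. In the range of Theorem 2, random arrivals do not help a structure with constant query time. We do not know whether the threshold holds for a single column, or whether Theorem 2 is tight for growing $t_q$.

## References

[1] Y. Zheng, H. Wang, Z. Wei, J. Liu, S. Wang. Instant graph neural networks for dynamic graphs. KDD 2022. arXiv:2206.01379.

[2] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

[3] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[4] H. Zhang, P. Lofgren, A. Goel. Approximate personalized PageRank on dynamic graphs. KDD 2016.

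[5] P. Lofgren. On the complexity of the Monte Carlo method for incremental PageRank. Information Processing Letters, 2014.

[6] R. Jayaram, J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Dynamic PageRank: algorithms and lower bounds. ICALP 2024.

[7] C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.

[8] P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: a bidirectional approach. WSDM 2016.

[9] M. Chen et al. Scalable graph neural networks via bidirectional propagation. NeurIPS 2020.

[10] M. Pătraşcu, E. Demaine. Logarithmic lower bounds in the cell-probe model. SIAM Journal on Computing, 2006.

[11] M. Pătraşcu, M. Thorup. Don't rush into a union: take time to find your roots. STOC 2011.

[12] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

[13] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS 2012.

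[14] M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. STOC 1989.

[15] E. Verbin, Q. Zhang. The limits of buffering: a tight lower bound for dynamic membership in the external memory model. STOC 2010.

## A Proofs

We use three standard inequalities.

**Proposition 1 (Pinsker).** *Two independent copies of a bit with entropy $h$ differ with probability at least $\frac12-(1-h)$.*

**Proposition 2 (Paley–Zygmund).** *For independent uniform signs $\sigma_i$ and reals $a_i$, the sum $S=\sum a_i\sigma_i$ satisfies $\Pr\big[S\ge\frac12(\sum a_i^2)^{1/2}\big]\ge3/32$.*

This follows from $\mathbb ES^4\le3(\mathbb ES^2)^2$ and symmetry.

**Proposition 3 (McDiarmid).** *Let $\Phi$ be a function of $s$ independent variables, each of which can change it by at most $\Delta$. Then $\Pr[\Phi>\mathbb E\Phi+\gamma s\Delta]\le e^{-2\gamma^2s}$ for $\gamma>0$.*

### A.1 Proof of Lemma 1

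Attached sources have degree 2, so (1) gives $\omega_p=2^{\beta-1}\pi_\ell(s_p)$. Up to renaming sources, the graph does not depend on the labels.

All points of $\ell$ are labeled when it is queried. For $p\in\ell$, the walk $\ell\to p\to s_p$ gives

$$\omega_p\ge\frac{\alpha(1-\alpha)^2}{2(B+1)(L+2)}\ge\omega .$$

If a type of move has conditional probability at most $x$ at each step, the walk ever makes such a move with probability at most $x/\alpha$. To stop at a source, it must move from a point to its source. Hence $\sum_p\omega_p\le1/(\alpha L)$.

Now let $p\notin\ell$. To reach $s_p$, the walk must make three moves in order:

1. from a point other than $p$ to a line through $p$;
2. from such a line to $p$;
3. from $p$ to $s_p$.

Two points share at most one line, so these moves have per-step probabilities at most $1/L$, $1/B$ and $1/L$. The strong Markov property gives $\omega_p\le1/(\alpha^3BL^2)$. Multiplying by the bound on $\sum_p\omega_p$ finishes the proof. ∎

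### A.2 Proof of Lemma 2

Record each handoff as a tuple $(c,i,i',z)$. Here $c$ is the cell, $i<i'$ are consecutive among the segments that probe $c$, and $z$ is its content after segment $i$. Let $\mathcal H$ be the set of these tuples.

For a probed cell $c$, let $\phi(c)$ be the first segment that probes it. For all other cells, draw $\phi(c)$ independently and uniformly from $[B+1]$. Put $\Pi=(\mathcal H,\phi)$ and $U=(U_1,\dots,U_B)$.

**Information.** The set $\mathcal H$ is a function of $U$ and has a prefix-free encoding of length $1+5wm$. Moreover,

$$H(\phi)\le2^w\log(B+1),\qquad H(\phi\mid U)\ge(2^w-\mathbb ET)\log(B+1).$$

Since $I(U;\Pi)\le H(\mathcal H)+H(\phi)-H(\phi\mid U)$, item 3 follows.

**Independence.** Fix a value $(\mathcal H,\phi)$ of positive probability. The tuples of any cell $c$ occurring in $\mathcal H$ form a chain $\phi(c)=i_1<\dots<i_h$.

The *local run* of segment $i$ on input $u_i$ executes that segment on the starting memory, after placing $z$ in $c$ for each incoming tuple $(c,\cdot,i,z)$. It *accepts* if:

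- (a) it probes every cell with an incoming tuple;
- (b) every other cell $c$ that it probes has $\phi(c)=i$;
- (c) for each outgoing tuple $(c,i,\cdot,z)$, it probes $c$ and leaves $z$ there.

Let $n_i(u_i)$ be the number of cells covered by (b). We regard $u_{B+1}$ as a constant.

If $u$ can produce $(\mathcal H,\phi)$, then the local runs equal the true ones and all accept.

Conversely, suppose that all local runs accept. A cell absent from $\mathcal H$ can be probed only by local run $\phi(c)$. A cell occurring in $\mathcal H$ is probed by exactly the local runs in its chain. By induction on $i$, local run $i$ equals the true execution of segment $i$ on $u$. Indeed, each cell it probes is either untouched by earlier segments, or was last probed by its predecessor in the chain, which left the recorded content. So $u$ produces $\mathcal H$ and is consistent with $\phi$, and it probes $\sum_in_i(u_i)$ distinct cells.

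Therefore

$$\Pr[U=u,\ \Pi=(\mathcal H,\phi)]=(B+1)^{-2^w}\prod_{i=1}^{B+1}\Pr[U_i=u_i]\ \mathbf 1[\text{run } i\text{ accepts}]\ (B+1)^{n_i(u_i)}.$$

This is a product over $i$, which proves item 1. The last local run depends only on $\mathcal H$, which proves item 2. ∎

### A.3 Proof of Theorem 1

By taking coordinatewise medians of a constant number of copies, we may assume $\delta\le2^{-7}$. Let $\eta>0$ be a small constant. The constants in $O(\eta)$ below do not depend on it. Set

$$L=\lceil t_u/\eta\rceil,\qquad B=\lceil t_q/\eta\rceil .$$

If $(B+1)^L>n^{1/3}$, then $t_u=\Omega(\log n/\log(2t_q))$ and we are done. Otherwise, use the instance of Section 4.1.

**Step 1: find a call with few handoffs.** A round has at most $4B^L$ updates and exactly $LB^{L-1}$ queries. Among sufficiently many independent rounds, $T_0$ is negligible, so some round has expected cost $O(\eta LB^L)$. If $T_0=0$, we can take the first round and omit the undoing.

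For a prefix $a$ of length less than $L$, cut Run($a$) in this round into its $B$ recursive calls and its final queries. Let $T_a$ and $m_a$ count its probes and handoffs, and let $s_a=B^{L-|a|}$.

A probe is counted in at most $L$ of the $T_a$. It is counted in at most one $m_a$, namely for the smallest call containing both it and the previous probe to its cell. Since $\sum_as_a=LB^L$, some $a$ satisfies

$$\mathbb E[m_a+T_a/L]=O(\eta s_a).$$

Let $\mathcal F$ consist of the random bits and all labels preceding this call. Let $U_i$ be the labels assigned in Run($ai$). Given $\mathcal F$, the tuple $U$ consists of $rs_a$ uniform bits. Apply Lemma 2 for each value of $\mathcal F$. Both $w$ and $L\log(B+1)$ are $O(r)$, and $s_a\ge1/\eta$. Hence

$$I(U;\Pi\mid\mathcal F)=O(\eta\,rs_a).\tag{3}$$

**Step 2: resample the labels.** Let $U'$ be a conditionally independent copy of $U$ given $(\mathcal F,\Pi)$. By (3) and subadditivity, an average bit of $U$ has conditional entropy $1-O(\eta)$. By Proposition 1, it differs from its copy with probability at least $\frac12-O(\eta)$.

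The pairs formed by a column and a line queried in the last segment partition the bits of $U$ into sets of size $B$. Each set has one bit in each $U_i$. We can therefore fix a line $\ell$ and a column whose bits $b_1,\dots,b_B$ satisfy

$$\frac1B\sum_i\Pr[b_i\ne b_i']\ge\frac12-O(\eta).$$

In this column, write the contribution of $U_i$ to $\mathbf Y(\ell)$ as $\omega_ib_i+\xi_i$, where $\xi_i$ comes from the points off $\ell$. Lemma 1 gives $\omega_i\ge\omega$ and

$$\frac1B\sum_i\mathbb E\xi_i^2\le\frac1{\alpha^4B^2L^3}=O(\omega^2/L)=O(\eta\,\omega^2).$$

The same bound holds for $\xi_i'$, because $U'$ is also uniform.

Put $\Gamma_i=\omega_i(b_i-b_i')+\xi_i-\xi_i'$, and call $i$ *large* if $|\Gamma_i|\ge\omega$. An index is large whenever $b_i\neq b_i'$ and $|\xi_i|,|\xi'_i|\le\omega/2$. By Chebyshev's inequality, the expected fraction of large indices is at least $\frac12-O(\eta)\ge\frac25$. So with probability at least $1/5$, there are at least $B/4$ of them.

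**Step 3: force an error.** Given $(\mathcal F,\Pi)$, the $\Gamma_i$ are independent by Lemma 2, and each is symmetric. After conditioning on their magnitudes too, their signs are independent and uniform. Let

$$g=\min\big\{\lfloor B/4\rfloor,\ \lfloor\tfrac17\log(1/\delta)\rfloor\big\}\ge1,$$

with $g=\lfloor B/4\rfloor$ if $\delta=0$.

When at least $B/4$ indices are large, partition $[B]$ into $g$ groups with at least $B/(8g)$ large indices each. Applying Proposition 2 to every group gives

$$\Pr\Big[\sum_i\Gamma_i\ge\frac\omega6\sqrt{gB}\Big]\ge\frac15\Big(\frac3{32}\Big)^g>2\cdot2^{-7g}\ge2\delta .$$

The sum $\sum_i\Gamma_i$ is the difference between the true values under $U$ and $U'$. Both executions return the same answer by Lemma 2, and each errs with probability at most $\delta$. Hence $\frac\omega6\sqrt{gB}\le2\varepsilon$, that is,

$$L\ge\frac{\alpha(1-\alpha)^2}{96\,\varepsilon}\sqrt{\frac gB}=\Omega(t^*).$$

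Since $L=O(t_u)$, the theorem follows. ∎

### A.4 Proof of Theorem 2

Put $c_2=\alpha(1-\alpha)^3/200$ and $c_1=c_2/100$. Set

$$K=100t_q,\qquad\Delta=\Big\lfloor\frac{c_2}{\varepsilon K}\Big\rfloor\ge1,\qquad\mu=\frac1{100K^2\Delta^2}\ge\varepsilon^2 .$$

Let $N$ be the largest multiple of $\Delta$ with $4KN\le n$. Then $KN\ge n/5$.

**The graph.** Take $N$ *output* nodes and $K$ partitions of them into groups of size $\Delta$. Each group becomes a *hub*, adjacent to its members and to $\Delta$ private leaves. The remaining nodes, at least $n/4$ of them, are isolated *sources* with feature 1. All other features are 0.

We choose the partitions to have the following property.

(∗) *For every set $R$ of at most $\mu N$ outputs, at most $4|R|$ hub–member incidences $(h,q)$ have $q\in R$ and $|h\cap R|\ge2$.*

To see that this is possible, take independent uniform partitions and expose the groups of the $x=|R|$ elements one at a time. Each placement repeats a group with conditional probability at most $2x\Delta/N$. A violation of (∗) needs at least $2x$ repeats. Its total probability is at most

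$$\sum_{1\le x\le\mu N}\binom Nx\binom{Kx}{2x}\Big(\frac{2x\Delta}N\Big)^{2x}\le\sum_{x\ge1}(e^3K^2\Delta^2\mu)^x<1 .$$

**The signal.** An arrival *marks* hub $h$ if it joins a leaf of $h$ to a source. It marks some hub with probability $\zeta\ge1/10$, and that hub is uniform. With probability $1-o(1)$, all $2k$ endpoints are distinct. In that case, two facts hold at all times.

- By (1), each member $q$ of a marked hub has $\mathbf Y(q)\ge\frac{\alpha(1-\alpha)^3}{6(K+2)(2\Delta+2)}>3\varepsilon$.
- By (1) and (2), the values of the outputs sum to at most $4k$. So only $4k/\varepsilon=o(N)$ of them exceed $\varepsilon$.

Call an answer *high* if it exceeds $2\varepsilon$.

**Epochs.** Suppose that the arrivals cost $t_uk$ expected probes with $t_u\le\Delta/200$. We derive a contradiction.

Let $J=10^5t_q^3$ and $b=\lceil(w/\varepsilon)^3\rceil$. For large $C$, we have $2b^J\le k/2$. Stop at a uniform integer time in $[k/2,k]$. Going backwards from it, form epochs of $b,b^2,\dots,b^J$ arrivals. Epoch $j$ costs at most $2t_ub^j$ expected probes. Choose $j$ uniformly and put $s=b^j\ge1/\mu$.

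Let $W$ be the set of cells last written in epoch $j$. Let $\mathcal A$ list the cells written after that epoch, with their final contents. Given $j$, we have $\mathbb E|W|\le2t_us$ and $\mathbb E|\mathcal A|\le4t_us/b$. Let $M'$ be the memory before epoch $j$, overwritten by $\mathcal A$. It differs from the true final memory only on $W$.

Run each output's query separately on $M'$, cutting it off after $t_q$ probes. Let $Q$ be the set of outputs answered high. Let $R_c$ be the set of outputs that probe cell $c$, and write $p_c=|R_c|/N$ and $R_W=\bigcup_{c\in W}R_c$.

Outputs outside $R_W$ get the same answer on both memories. An output lies in $R_W$ exactly when its true query probes $W$, which happens for at most $t_q$ choices of $j$. Thus $\mathbb E|R_W|\le Nt_q/J$, and consequently

$$\mathbb E\sum_{c\in W}p_c\le\frac{t_q^2}J,\qquad\frac{\mathbb E|Q|}N\le\frac13+\frac{t_q}J+o(1).\tag{4}$$

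A *pair* $(i,q)$ consists of an arrival $i$ of epoch $j$ and a member $q$ of the hub it marks. Let $P$ count the pairs whose output is answered high on the true memory. Given $j$, there are $\zeta s\Delta$ pairs in expectation. Correctness therefore implies

$$\mathbb E\big[P/(\zeta s\Delta)\big]\ge\tfrac23-o(1).\tag{5}$$

**Few pairs can be notified.** Fix the stopping time, $j$, the random bits and the earlier arrivals. For a *fixed* memory $M'$, define a function of the $s$ arrivals by

$$\Phi=\max_{W'}\Big[\#\{\text{pairs }(i,q):q\in Q\cup R_{W'}\}-\sum_{c\in W'}(1+Ks\Delta p_c)\Big],$$

where $W'$ ranges over all sets of cells.

Call a cell $c$ *crowded* if more than $1+Ks\Delta p_c$ pairs have their output in $R_c$. Every other cell adds at most as much to the count as it subtracts. So $\Phi$ is at most the number of pairs whose output lies in $Q$ or probes a crowded cell.

Condition on arrival $i$ marking a hub $h$, and choose $q\in h$ uniformly. Then $(h,q)$ is uniform among the $KN$ incidences. Consider the at most $t_q$ cells $c$ probed by $q$.

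- If $p_c>\mu$, arrival $i$ contributes at most $\Delta\le\frac12Ks\Delta p_c$ pairs to $R_c$.
- If $p_c\le\mu$, it contributes one pair unless $|h\cap R_c|\ge2$. By (∗), this exception occurs for some such $c$ with probability at most $4\sum_c|R_c|/(KN)\le0.04$.
- The other arrivals contribute at most $s\Delta p_c$ pairs in expectation. By Markov's inequality, they exceed $\frac12Ks\Delta p_c$ for some $c$ with probability at most $2t_q/K=0.02$.

Hence $\mathbb E\Phi\le\zeta s\Delta(|Q|/N+0.06)$. One arrival changes $\Phi$ by at most $\Delta$. By Proposition 3,

$$\Phi\le\zeta s\Delta\,(|Q|/N+0.07)\tag{6}$$

except with probability $e^{-2\cdot10^{-6}s}$.

The actual $M'$ is determined by $\mathcal A$. At most $2^{3s/10^7}$ lists have length at most $s/(10^7w)$. By Markov's inequality, the actual list is longer with probability $O(t_uw/b)=o(1)$. A union bound over the short lists shows that (6) holds for the actual $M'$ with probability $1-o(1)$.

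Finally, take $W'=W$ in the definition of $\Phi$. On the exceptional event, use $P/(\zeta s\Delta)\le10$. Together with (4), this gives

$$\mathbb E\frac P{\zeta s\Delta}\le\frac13+\frac{t_q}J+0.07+\frac{2t_u}{\zeta\Delta}+\frac{Kt_q^2}{\zeta J}+o(1)\le0.52+o(1).$$

This contradicts (5). So $t_u>\Delta/200=\Omega(1/(\varepsilon t_q))$. ∎

### A.5 Proof of Theorem 3

Write $\alpha=\mu/\nu$ with positive integers $\mu,\nu$. Let $\tau=\min\{1,c'/t^*\}$ for a small constant $c'$. Adjacency arrays with a table of edge positions support edge changes and neighbor sampling in $O(1)$ probes.

**State.** Store features $\tilde{\mathbf X}$ in $[-1,1]$, rounded to within $\varepsilon/8$. A row takes $O(\Lambda)$ words. Let $\mathbf F$ be $\mu\mathbf D^\beta\tilde{\mathbf X}/\tau$, rounded down to multiples of $2^{-\Lambda}$. We maintain an integer matrix $\mathbf S$ and the residual $\mathbf R=\mathbf F-\nu\mathbf M\mathbf S$. By (1), coordinatewise,

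$$\Big|\mathbf Y(v)-\tau\mathbf S(v)-\frac\tau\mu\,\mathbb E_{u\sim\pi_v}\frac{\mathbf R(u)}{d(u)}\Big|\le\frac\varepsilon4 .\tag{7}$$

Since $\nu\mathbf M$ is integral, $\mathbf R(v)$ has the same fractional part as $\mathbf F(v)$. Store this part as $\sum_{i=1}^{\Lambda}2^{-i}\varphi_i(v)$ with $\varphi_i(v)\in\{0,1\}^f$. Store the integer part as the sum of an array of *tokens*, each a vector in $\{-1,0,1\}^f$ occupying $O(1)$ words. Any integer vector with entries in $[-x,x]$ is a sum of $x$ tokens.

**Push.** While some node $v$ has at least $2\nu^2d(v)$ tokens, do the following. Such nodes are kept in a queue.

1. Remove that many tokens. Let $\sigma$ be their sum, and put $\theta=\lfloor\sigma/(\nu d(v))\rfloor\in[-2\nu,2\nu]^f$.
2. Add $\theta$ to $\mathbf S(v)$, and return $\sigma-\nu d(v)\theta$ to $v$ as $\nu d(v)$ tokens.
3. Give $(\nu-\mu)\theta$ to each neighbor, including $v$, as $2\nu(\nu-\mu)$ tokens.

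This preserves $\mathbf R=\mathbf F-\nu\mathbf M\mathbf S$ and lowers the number of tokens by $\nu(2\mu-1)d(v)\ge d(v)$. When no push applies, $\|\mathbf R(u)\|_\infty=O(d(u))$. By (7), the entries of $\mathbf S$ are then $O(1/\tau)$, so a row fits in $O(\Lambda)$ words.

Additions to $\mathbf S(v)$ are appended to a buffer. At the end of an event, each buffer with at least $\Lambda$ entries is merged into its row. A push therefore costs $O(d(v))$ amortized probes, and reading $\mathbf S(v)$ between events costs $O(\Lambda)$.

**Updates.** An edge event changes $\mathbf R$ only at its endpoints. The change is $O(1/\tau)$ per entry, because $(x+1)^\beta-x^\beta\le1$. An attribute event changes one row by $O(d(v)^\beta/\tau)$. We rewrite the fractional parts and append the integer change as tokens. The new tokens pay for all pushes, and the initial ones are covered by $T_0$. Thus $t_u=O(\Lambda+1/\tau)=O(\Lambda+t^*)$.

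**Queries.** If $t^*=1/\varepsilon$, return $\tau\mathbf S(v)$. By (7), its error is at most $\varepsilon/4+O(\tau)\le\varepsilon$.

Otherwise, sample $u\sim\pi_v$, a uniform token $\kappa$ among the $N_u$ tokens of $u$, and an index $i\ge1$ with probability $2^{-i}$. Put $\kappa=0$ if $N_u=0$, and $\varphi_i=0$ if $i>\Lambda$. The vector $(N_u\kappa+\varphi_i(u))/d(u)$ has bounded entries, costs $O(1)$ expected probes, and is unbiased for the expectation in (7). By Hoeffding's inequality,

$$1+O\big((\tau/\varepsilon)^2\log(1/\delta)\big)\le 1+O(c'^2t_q)$$

samples suffice. For small $c'$, the total cost is at most $t_q$. ∎

### A.6 Proof of Theorem 4

Round the features to within $\varepsilon/4$, and let $\mathbf Y$ now refer to the rounded features. Split an event at $v$ into $\lceil d(v)^\beta\rceil$ equal *steps*, and log each step in $O(\Lambda)$ words. By (1) and (2), the change $\Delta\mathbf Y$ caused by any $x$ steps satisfies

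$$\sum_vd(v)\,\|\Delta\mathbf Y(v)\|_\infty\le2x.\tag{8}$$

Let $B=\lceil n^{1/L}\rceil$ and $\theta=\varepsilon/(4LB)$. Call a node *heavy* if its degree is at least $\theta^{-2}$.

**Updates.** For $0\le j<L$, a *window* of level $j$ is an aligned block of $B^j$ steps. When a window ends, read its log and compute the change it caused in $\mathbf Y$. This needs no further probes, because the graph is fixed and $\mathbf Y$ is linear in the features.

For each heavy node whose change exceeds $\theta$ in some coordinate, store the change to precision $\theta$ in a table indexed by window and node. By (8), there are at most $2\theta B^j$ such records, each of $O(\log(1/\theta))$ words.

After every $B^L\ge n$ steps, erase the log and the records, and store a snapshot of $\mathbf Y$ to precision $\varepsilon/4$. The amortized cost is $O(L\Lambda)$ per step.

**Queries.** The time since the snapshot is a disjoint union of fewer than $LB$ completed windows. The snapshot and their records therefore give any heavy row to within $\varepsilon/4+LB\theta=\varepsilon/2$.

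At the other nodes, expand the identity

$$\mathbf Y(v)=\alpha\,d(v)^{\beta-1}\mathbf X(v)+\frac{1-\alpha}{d(v)}\sum_{u\in N(v)}\mathbf Y(u)$$

recursively, where $N(v)$ is the set of neighbors of $v$. Stop at heavy nodes, and truncate at depth $O(\Lambda)$, where the remaining weight is at most $\varepsilon/4$. Including the initial rounding, the total error is at most $\varepsilon$. The number of probes is $\theta^{-O(\Lambda)}=(Ln^{1/L}/\varepsilon)^{O(\Lambda)}$. ∎
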